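\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\mbox{\bf Proof.}}{\mbox{$\dashv$}\bigskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1.}}{\mbox{$\dashv$}\bigskip}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\gr}{\mathit{group}}
\newcommand{\src}{\mathit{src}}
\newcommand{\when}{\ \mathrm{if}\ }
\begin{document}
\begin{center}
{\Large\bf Fixed Points of Epistemic Learning Programs}\\
Which Action Models Does a Recursive Program Describe?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Ardeshir and Ramezanian describe $K45$ action models by learning
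programs, and read the program $\mu X.\alpha(X)$ as a fixed point of
$\alpha$. Their learning operator compares its arguments, so a recursive
program can inspect its own outcome. We show that a program may therefore
have no fixed point or several, and we determine exactly what can happen
when recursion is guarded. Up to bisimilarity, the fixed points, or
\emph{meanings}, of a guarded program are finite models, and their number
obeys a B\'ezout-type bound, which is attained for programs with one $\mu$.
The possible sets of meanings are precisely the finite sets of finite
models having a common refinement in which no agent disappears. When
preconditions are atoms or $\top$, having a meaning is NP-complete and
having exactly one is DP-complete. With three agents, it is undecidable
whether unfolding a program from a public announcement converges, even if
the program has exactly one meaning.
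\end{abstract}

\section{Introduction}

Kleene's recursion theorem says that a program may refer to its own text
and still compute a partial function. The Solution Lemma for
non-well-founded sets~\cite{acz,bm} is a statement of the same kind about
circular data: a guarded system of equations has exactly one solution.
Such results entitle us to use a circular description as a definition.
Here we ask whether there is one for epistemic actions.

Ardeshir and Ramezanian~\cite{ar} took recursion theory as the pattern for
a calculus of the action models of Baltag, Moss and Solecki~\cite{bms}.
Their \emph{learning programs} are generated from tests by alternative,
concurrent, wrong and recursive learning, and they describe all finite
$K45$ action models. The model of a recursive program $\mu X.\alpha(X)$ is
obtained by putting the actual event of $\alpha(X)$ in the place of $X$,
and it is presented as a fixed point.

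One feature of this calculus sets it apart from the related languages
of~\cite{dhk,fht}. In the model of $L_B(\alpha_1,\dots,\alpha_r)$, an
agent $b\in B$ confuses two alternatives exactly when they are
$b$-bisimilar. Thus the learning operator contains an equality test. If
$X$ occurs in the alternatives, the outcome of the test may depend on the
model that is being defined. This leads to the following question.
\begin{quote}
Which action models satisfy the equation $X\simeq\alpha(X)$, how many are
there, and can we find them?
\end{quote}

There may be none. The equation
\[
X\simeq L_a(L_a?p,\ \neg p|_aX)
\]
says that agent $a$ learns $p$ if and only if she does not. A small change
gives an equation with two solutions. So a program has a \emph{set} of
meanings. We describe these sets for all \emph{guarded} programs, that is,
programs in which no recursion simply hands an agent's information back
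to itself. Models are taken up to bisimilarity.

\begin{itemize}
\item[1.] Every meaning is finite, although infinite models are admitted
as candidates. A program with one $\mu$ has at most $\prod_a d_a$
meanings, where $a$ ranges over the agents present in $X$, and $d_a$
counts the places in the program at which $a$ learns. This bound is
attained for all positive $d_a$, and a similar upper bound holds for any
number of $\mu$'s (Theorem~\ref{count}).

\item[2.] A set of pointed models is the set of meanings of a guarded
program if and only if it is a finite set of finite models with a common
refinement in which no agent disappears (Theorem~\ref{sets}). The case of
a one-element set is the representation theorem of~\cite{ar}.

\item[3.] When preconditions are atoms or $\top$, existence of a meaning
is NP-complete and unique existence is DP-complete. Both are decidable in
polynomial time if the numbers of agents and of $\mu$'s are bounded
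(Theorem~\ref{complex}).

\item[4.] With three agents, it is undecidable whether the sequence
$e,\alpha(e),\alpha(\alpha(e)),\dots$ converges, where $e$ is a public
announcement. This holds even when $\alpha$ has exactly one fixed point
(Theorem~\ref{unfold}).
\end{itemize}

Section~\ref{back} recalls the calculus in a form suited to solving
equations. Section~\ref{self} defines meanings and shows how to program
with the hidden equality test. Section~\ref{mean} states the four
theorems, and Section~\ref{concl} discusses earlier work and open
questions. The longer proofs are collected in the Appendix.

\section{Backgrounds}\label{back}

\subsection{Actions and Views}

Fix a finite non-empty set $A$ of agents and an infinite set of atoms. As
in~\cite{ar}, preconditions are compared up to $KD45$ equivalence, and we
identify equivalent formulas. An action model
$N=\langle S,(\rightharpoonup_a)_{a\in A},\pre\rangle$, finite or not, is
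$K45$ if each $\rightharpoonup_a$ is transitive and Euclidean.
Equivalently, $s\rightharpoonup_a t$ implies that $s$ and $t$ have the
same $a$-successors.

An \emph{action} is a pointed $K45$ action model, taken up to
bisimilarity. It is \emph{finite} if it has a finite representative. Its
\emph{group} is the set of agents that have a successor at the actual
event, and its \emph{type} is the pair formed by its actual precondition
and its group. Two actions are \emph{$a$-bisimilar} if each $a$-successor
of either actual event is bisimilar to an $a$-successor of the other.

We shall split an action into the parts seen by the individual agents.
This is an agent-by-agent form of the non-well-founded semantics of
Gerbrandy and Groeneveld~\cite{gg}.

\begin{definition}
A \emph{graph} $E$ consists of nodes, each with a \emph{sort} in $A$.
Each node $u$ of sort $a$ has a set $E(u)$ of \emph{cases}
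$(\varphi,(u_b)_{b\neq a})$, where $\varphi$ is a formula and the
\emph{component} $u_b$ is a node of sort $b$. Two cases are
\emph{$Z$-related} if they have the same formula and their corresponding
components are related by $Z$. A \emph{bisimulation} is a sort-preserving
relation $Z$ such that, whenever $uZu'$, each case of either node is
$Z$-related to a case of the other. An \emph{$a$-view} is a node of sort
$a$, taken up to bisimilarity. It is \emph{finite} if it comes from a
graph with finitely many nodes and cases.
\end{definition}

A view is determined by the set of its cases, with the components read as
views, and every such set is a view. We identify the view with this set.
If $h$ maps nodes to views, we apply it to cases componentwise. The next
lemma is the Solution Lemma of~\cite{acz,bm} in this setting.

\begin{lemma}\label{sol}
Consider a system of equations $z_i=K_i$, where each $K_i$ is a set of
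cases whose components are unknowns $z_j$ or given views, all of the
appropriate sorts. The system has exactly one solution in views.
\end{lemma}
\begin{proof}
For existence, take the unknowns as nodes and attach graphs for the given
views. If $h,h'$ are two solutions, then the pairs $(h(z_i),h'(z_i))$,
together with equality, form a bisimulation.
\end{proof}

\begin{lemma}\label{tuple}
Actions $e$ correspond bijectively to tuples
$(\pre(e),(v_a(e))_{a\in A})$ of a formula and one view of each sort, in
such a way that
\[
v_a(e)=\{(\pre(f),(v_b(f))_{b\neq a})\mid
f\mbox{ is an $a$-successor of }e\}.
\]
An action is finite if and only if its views are finite. Two actions are
$a$-bisimilar if and only if they have the same $a$-view.
\end{lemma}
\begin{proof} Deferred to the Appendix. \end{proof}

\subsection{Learning Terms}

The following terms are those of~\cite[Definition~4.5]{ar}. To make the
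side conditions meaningful for open terms, we let each variable carry a
type.

\begin{definition}
\emph{Terms} $\alpha$ and their types $(\pre(\alpha),\gr(\alpha))$ are
generated by these rules.
\begin{itemize}
\item A variable is a term of its given type, and $?\varphi$ is a term of
type $(\varphi,\emptyset)$.
\item $L_B(\alpha_1,\dots,\alpha_r)$ has type
$(\pre(\alpha_1),B\cup\gr(\alpha_1))$.
\item If $\alpha,\beta$ have the same precondition and disjoint groups,
then $\alpha\cap\beta$ has type $(\pre(\alpha),\gr(\alpha)\cup\gr(\beta))$.
\item If $B\subseteq\gr(\alpha)$, then $\psi|_B\alpha$ has type $(\psi,B)$.
\item If $X$ and $\alpha$ have the same type, then $\mu X.\alpha$ has that
type.
\end{itemize}
A \emph{program} is a term without free variables.
\end{definition}

Different occurrences of $\mu$ always bind different variables, distinct
from the free ones. When a term is copied, its bound variables are renamed.

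A \emph{valuation} $\rho$ for a term gives each of its variables, free or
bound, an action of the right type. The \emph{value} $\val{\alpha}_\rho$
is the action with precondition $\pre(\alpha)$ defined as follows. We put
$\val{X}_\rho=\rho(X)$ and $\val{\mu X.\alpha}_\rho=\val{\alpha}_\rho$; the
equation attached to $\mu$ will be imposed in Definition~\ref{meaning}.
All views of $?\varphi$ are empty. The views of $\psi|_B\alpha$ are those
of $\alpha$ on $B$, and are empty elsewhere. The views of
$\alpha\cap\beta$ are those of $\alpha$ on $\gr(\alpha)$, and those of
$\beta$ elsewhere.

Finally, let $e_i=\val{\alpha_i}_\rho$. The value of
$L_B(\alpha_1,\dots,\alpha_r)$ is $e'_1$, where $e'_i$ has the same
precondition as $e_i$, the same $a$-view for $a\notin B$, and for $b\in B$
\begin{equation}\label{learn}
v_b(e'_i)=\{(\pre(e_j),(v_a(e'_j))_{a\neq b})\mid v_b(e_j)=v_b(e_i)\}.
\end{equation}
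These equations determine the $e'_i$ by Lemma~\ref{sol}. By
Lemma~\ref{tuple}, the clauses for $?$, $|_B$, $\cap$ and $L_B$ restate
\cite[Definition~3.2]{ar}, with $e'_i$ corresponding to the new event
$(s_i,1)$ there.

\section{Self-Referential Learning}\label{self}

\subsection{Solutions and Meanings}

\begin{definition}\label{meaning}
A \emph{solution} of a term is a valuation $\rho$ such that
$\rho(X)=\val{\alpha}_\rho$ for every subterm $\mu X.\alpha$. A
\emph{meaning} of a program $\pi$ is an action $\val{\pi}_\rho$, where
$\rho$ is a solution of $\pi$.
\end{definition}

In the language of~\cite{ar}, we close all the loops and require each
$L_B$ to draw the arrows that its definition prescribes in the finished
model. If $\alpha(X)$ contains no $\mu$, the meanings of
$\mu X.\alpha(X)$ are just the actions $e$ with $e=\alpha(e)$.

Write $\varphi^*$ for the case with formula $\varphi$ and all components
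empty.

\begin{example}\label{liar}{\em
Let $X$ have type $(p,\{a\})$. By~(\ref{learn}), the $a$-view of
\[
L_a(L_a?p,\ \neg p|_aX)
\]
is $\{p^*,(\neg p)^*\}$ if the $a$-view of $X$ is $\{p^*\}$, and it is
$\{p^*\}$ otherwise. So this term has no fixed point.

Wrong learning is not essential to the paradox. For $X$ of type
$(\top,\{a\})$, the term $L_a(L_a?\top,\ X\cap L_b?\top)$ has $a$-view
$\{\top^*\}$ exactly when $X$ does not.}
\end{example}

\begin{example}{\em
The program $\mu X.L_a(L_a(?p,?\neg p),\ \neg p|_aX)$ has exactly two
meanings. In one, $L_a?p$, agent $a$ learns $p$. In the other,
$L_a(?p,?\neg p)$, she does not.}
\end{example}

\begin{remark}{\em
One can assign a model to every guarded program by adopting some
convention for the comparisons that involve $X$. Example~\ref{liar} shows
that no convention makes $\mu X.\alpha(X)$ always bisimilar to
$\alpha(\mu X.\alpha(X))$. The difficulty does not appear in the
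recursive examples of~\cite{ar}. In those, each $L_B$ has either one
argument or only arguments from which $B$ is absent, so all comparisons
succeed.}
\end{remark}

We next record where each view of a term comes from.

\begin{definition}\label{nodes}
The \emph{nodes} of a term are:
\begin{itemize}
\item an \emph{empty node} $o_a$ of sort $a$, for each $a\in A$;
\item a \emph{port} $(X,a)$ of sort $a$, for each of its variables $X$ and
each $a\in\gr(X)$;
\item \emph{learning nodes} $(\ell,b,i)$ of sort $b$, for each occurrence
$\ell$ of a subterm $L_B(\alpha_1,\dots,\alpha_r)$ and each $b\in B$. Here
$1\leq i\leq r$ if $|B|\geq2$, and $i=1$ if $|B|=1$.
\end{itemize}
For an occurrence $\beta$ of a subterm, the \emph{source}
$\src(\beta,a)$ is $o_a$ if $a\notin\gr(\beta)$. Otherwise it is
\begin{itemize}
\item $(X,a)$, if $\beta=X$;
\item $(\ell,a,1)$, if $\beta$ is the occurrence $\ell$ of
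$L_B(\alpha_1,\dots,\alpha_r)$ and $a\in B$;
\item $\src(\alpha,a)$, if $\beta$ is $\psi|_B\alpha$, or $\mu X.\alpha$,
or $L_B(\alpha,\dots)$ with $a\notin B$;
\item $\src(\alpha_i,a)$, if $\beta=\alpha_1\cap\alpha_2$ and
$a\in\gr(\alpha_i)$.
\end{itemize}
A term is \emph{guarded} if $\src(\alpha,a)\neq(X,a)$ for every subterm
$\mu X.\alpha$ and every $a\in\gr(X)$.
\end{definition}

Guardedness excludes vacuous recursions such as $\mu X.\psi|_aX$, which
is solved by every action of its type. The programs in the examples above
are guarded.

\subsection{Conditional Learning}

An \emph{$a$-term} is a term of type $(\top,\{a\})$, or the term
$\mathbf{0}={?\top}$. We identify its value with its $a$-view. For
example, $X_a=\top|_aX$ is an $a$-term when $a\in\gr(X)$.

Given an $a$-term $t_a$ for each $a$, let
$\langle\varphi;(t_a)_{a\in A}\rangle$ be the intersection of the terms
$\varphi|_at_a$ with $t_a\neq\mathbf{0}$, or $?\varphi$ if there are none.
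Its precondition is $\varphi$ and its views are the values of the $t_a$.
A \emph{case term} for $a$ is an expression
$\kappa=(\varphi,(t_b)_{b\neq a})$ in which each $t_b$ is a $b$-term. For
an $a$-term $t_a$, we write $\kappa[t_a]$ for
$\langle\varphi;(t_b)_{b\in A}\rangle$. By~(\ref{learn}),
\begin{equation}\label{gadget}
\top|_aL_a(\kappa_0[t_0],\dots,\kappa_r[t_r])
\quad\mbox{has the value}\quad
\{\kappa_i\mid t_i=t_0\},
\end{equation}
where terms on the right stand for their values. Taking all
$t_i=\mathbf{0}$ gives an $a$-term $\{\kappa_0,\dots,\kappa_r\}$. Fix
distinct atoms $p_1,p_2,\dots$, and put, in every sort,
\[
C_0=\{\top^*\},\qquad C_i=\{\top^*,p_i^*\}\quad(i\geq1).
\]

A \emph{condition} is a Boolean combination of equations $t=t'$, each
between two $b$-terms for some agent $b$.

\begin{lemma}\label{cond}
Given case terms $\kappa_0,\dots,\kappa_r$ for $a$ and conditions
$\theta_1,\dots,\theta_r$, one can construct in polynomial time an
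$a$-term
\[
\{\kappa_0;\ \kappa_1\when\theta_1;\ \dots;\ \kappa_r\when\theta_r\}
\]
whose value under every valuation is
$\{\kappa_0\}\cup\{\kappa_i\mid\theta_i\mbox{ is true}\}$. The
construction uses each given occurrence of a term once and adds no $\mu$.
The source for $a$ of the resulting term is a learning node.
\end{lemma}
\begin{proof} Deferred to the Appendix. \end{proof}

We call such a term a \emph{conditional set}. Its first case is
unconditional, because an agent in $B$ always considers the actual
alternative of $L_B$ possible. This restriction is what shapes
Theorem~\ref{sets}.

A term is \emph{determinate} if every valuation of its free variables
extends to exactly one solution. It then \emph{denotes} its value under
that solution. A term built from determinate terms without a further
$\mu$ is determinate, and its denotation is computed from theirs.

\begin{lemma}\label{system}
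Consider a finite system of equations $z_i=\sigma_i$, where each
$\sigma_i$ is a conditional set. Suppose that the unknowns occur only as
entire components of the listed cases, and that all other components, and
all terms in the conditions, are determinate and guarded. Then for each
$i$ there is a determinate guarded term which, under every valuation of
the free variables, denotes the value of $z_i$ in the unique solution of
the system. Its source for the sort of $z_i$ is a learning node.
\end{lemma}
\begin{proof} Deferred to the Appendix. \end{proof}

Apply this to the non-empty nodes of a finite graph, with all conditions
true. It follows that every finite view, and hence every finite action,
is denoted by a determinate guarded program. So the representation of
finite models in \cite[Theorem~4.12]{ar} is not affected by
Example~\ref{liar}.

\section{The Meanings of a Program}\label{mean}

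\subsection{Two Main Theorems}

\subsubsection{Counting Meanings}

For a program $\pi$, let $d_a$ be its number of learning nodes of sort
$a$, and $w_a$ its number of ports of sort $a$. If all learning operators
of $\pi$ have a single agent, $d_a$ is simply the number of occurrences
of $L_a$.

A program with $m$ comparisons has $2^m$ conceivable patterns of
outcomes. However, a solution is determined by much less: it is enough to
know, for each port, the first learning node that has the same view. The
numbers $d_a$ therefore play the part of the degrees in B\'ezout's
theorem.

\begin{theorem}\label{count}
Every meaning of a guarded program is finite, and the program has at most
\[
\prod_{a\in A}d_a^{\,w_a}
\]
solutions, where $0^0=1$. Conversely, for every non-empty $G\subseteq A$
and all positive integers $d_a$ $(a\in G)$, there is a guarded program
$\mu X.\alpha$ with one $\mu$, with $\gr(X)=G$ and with these numbers of
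learning nodes, which has exactly $\prod_{a\in G}d_a$ meanings.
\end{theorem}
\begin{proof} Deferred to the Appendix. \end{proof}

\subsubsection{Representing Sets of Actions}

The following is the refinement relation of~\cite{rml}, with the extra
demand that no agent disappear.

\begin{definition}
A \emph{refinement} is a sort-preserving relation $Z$ on views such that,
whenever $v'Zv$,
\begin{itemize}
\item $v'$ is empty if and only if $v$ is empty, and
\item every case of $v'$ is $Z$-related to a case of $v$.
\end{itemize}
We then say that $v'$ \emph{refines} $v$. An action $e'$ refines $e$ if
$\pre(e')=\pre(e)$ and $v_a(e')$ refines $v_a(e)$ for all $a$.
\end{definition}

Informally, agents may discard alternatives, at any depth, as long as
each of them keeps at least one.

\begin{theorem}\label{sets}
A set of actions is the set of meanings of some guarded program if and
only if it is finite, its members are finite, and some action refines all
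of its members.
\end{theorem}
\begin{proof} Deferred to the Appendix. \end{proof}

\begin{example}{\em
For distinct atoms $p,q,r$, consider the actions
\[
\top|_aL_a(?p,?q),\qquad \top|_aL_a(?q,?r),\qquad \top|_aL_a(?p,?r).
\]
Any two of them form the set of meanings of a guarded program. No guarded
program has all three among its meanings.}
\end{example}

\subsection{Deciding Whether a Program Has a Meaning}

Equivalence of arbitrary preconditions is a hard problem in its own
right. To isolate the cost of recursion, we allow only atoms and $\top$
here. Let $n$ be the length of the program plus $|A|$, and let
$w=\sum_aw_a$. Thus $w$ is at most $|A|$ times the number of $\mu$'s.
Recall that DP consists of the intersections of a language in NP with a
language in coNP.

\begin{theorem}\label{complex}
The following hold for guarded programs whose preconditions are atoms or
$\top$.
\begin{itemize}
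\item[1.] All solutions, with the corresponding meanings, can be listed
as finite graphs in time $n^{w+O(1)}$.
\item[2.] Having a meaning is NP-complete. It is NP-hard for one agent,
and also for programs with one $\mu$ when $A$ is part of the input.
\item[3.] Having exactly one meaning is DP-complete, already for one agent.
\item[4.] Assuming the Exponential Time Hypothesis, having a meaning
cannot be decided in time $f(w)n^{o(w)}$ for any computable $f$.
\end{itemize}
\end{theorem}
\begin{proof} Deferred to the Appendix. \end{proof}

\subsection{Unfolding a Program}

In \cite[Example~4.4]{ar}, a term is first substituted into itself, and
then its fixed point is formed. This suggests a second semantics for
$\mu$, as a limit of repeated substitutions.

Let $\mu X.\alpha(X)$ be a program of type $(\varphi,G)$ with one $\mu$.
Its \emph{unfolding} is the sequence that starts with the public
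announcement $e_0=L_G?\varphi$ and continues by $e_{n+1}=\alpha(e_n)$. It
\emph{converges} if, for each $k$, all but finitely many $e_n$ are
$k$-bisimilar to one another. As usual, $k$-bisimilarity is bisimilarity
restricted to $k$ rounds of back and forth.

\begin{theorem}\label{unfold}
With three agents, it is undecidable whether the unfolding of a guarded
program with one $\mu$ converges. This remains so for programs that have
exactly one meaning and whose preconditions are atoms or $\top$.
\end{theorem}
\begin{proof} Deferred to the Appendix. \end{proof}

For these programs the meaning can be computed in polynomial time, by
Theorem~\ref{complex}. The proof shows that it is nevertheless
undecidable whether the unfolding ever reaches it.

\section{Concluding Remarks and Further Work}\label{concl}

\subsection{Related Works}

The calculus and the representation of single finite actions are due to
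Ardeshir and Ramezanian~\cite{ar}, who were inspired by van Ditmarsch's
learning operator (see~\cite{dhk}). French, Hales and Tay~\cite{fht} give
another language with a learning operator. It has no recursion and
represents action models up to a given modal depth, so our question does
not arise for it. We know of no earlier study of the solutions of
learning equations.

The closest analogue is the theory of knowledge-based programs. Fagin,
Halpern, Moses and Vardi~\cite{fhmv} showed that such a program may have
no, one or many implementations, and classified the complexity of
existence and uniqueness in finite contexts. Knapp, M\"uhlberger and
Reus~\cite{kmr} approximate implementations by constructive fixed points.
In that theory the tests are explicit knowledge formulas, and the unknown
is a system in a given context. Here the test is part of a constructor,
and the unknown ranges over all action models, so even the finiteness of
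solutions needs proof.

The Solution Lemma~\cite{acz,bm} treats equations without comparisons.
The elimination of unknowns in Lemma~\ref{system} is Beki\'c's
method~\cite{bek}, and corresponds to the unwinding used in~\cite{ar}.
NP-completeness is familiar from set unification~\cite{dpr}, and our
naming of ports by nodes is akin to the binding of variables in
unification algorithms.

The unfolding is a revision sequence in the spirit of Gupta and
Belnap~\cite{gb}. Klein and Rendsvig study the convergence of iterated
product update~\cite{kr1}, and simulate Turing machines by it, using
modal preconditions and a relation for each machine state~\cite{kr2}.
Theorem~\ref{unfold} concerns a different iteration. No product update is
performed and no precondition is evaluated, so the whole computation is
carried by the comparisons in $L_B$.

\subsection{Further Work}

\subsubsection{Two Agents}

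With one agent, a view is a set of formulas. An unfolding then takes only
finitely many values, and its convergence is decidable. We leave the case
of two agents open.

\subsubsection{A Logic for Ambiguous Programs}

A proof system for learning programs is asked for in~\cite{ar}. By
Example~\ref{liar}, it cannot both give every program a single action and
validate the fixed point law up to bisimilarity. One possibility is to
read a guarded program as a non-deterministic choice among its meanings.
By Theorem~\ref{count} this is a finite choice among finite action
models. It would be useful to have axioms for it that do not list the
meanings.

\section{Appendix}

\begin{proofof}{Lemma~\ref{tuple}}
A $K45$ action model gives a graph with nodes $(s,a)$ of sort $a$. The
node $(s,a)$ has the case $(\pre(t),((t,b))_{b\neq a})$ for each
$a$-successor $t$ of $s$. Let $v_a(s)$ be its view. A bisimulation $R$ of
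action models induces the bisimulation $\{((s,a),(s',a))\mid sRs'\}$ of
graphs. Hence bisimilar events have the same tuple, and $a$-bisimilar
events have the same $a$-view.

Conversely, suppose $v_a(s)=v_a(s')$ and $s\rightharpoonup_at$. Some
$a$-successor $t'$ of $s'$ has the same precondition as $t$ and the same
$b$-view for all $b\neq a$. Since the models are $K45$, also
$v_a(t)=v_a(s)=v_a(s')=v_a(t')$. So $t$ and $t'$ have the same tuple. It
follows that having the same tuple is a bisimulation, and that events
with the same $a$-view are $a$-bisimilar.

Finally, let a tuple $(\varphi,(v_a)_a)$ be given, and let $E$ be a graph
with a node for each $v_a$. Take as events all $(\psi,(u_a)_a)$, where
$u_a$ is a node of sort $a$ and $\psi$ is $\varphi$ or occurs in $E$. Put
$(\psi,u)\rightharpoonup_a(\chi,u')$ if $u'_a=u_a$ and
$(\chi,(u'_b)_{b\neq a})\in E(u_a)$. This model is $K45$, and relating
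$((\psi,u),a)$ to $u_a$ is a bisimulation of graphs. So the given tuple
is realized. Both constructions preserve finiteness.
\end{proofof}

\begin{proofof}{Lemma~\ref{cond}}
A \emph{flag} for $\theta$ is an $a$-term with value $C_1$ when $\theta$
is true and $C_0$ otherwise. We construct flags by induction,
using~(\ref{gadget}). For $a$-terms $t,t'$, a flag for $t=t'$ is
\[
\mathrm{Eq}(t,t')=\top|_aL_a(\top^*[t],\,p_1^*[t']).
\]
For $b$-terms $t,t'$ with $b\neq a$, use
$\mathrm{Eq}(\{(\top,t)\},\{(\top,t')\})$, where $(\top,t)$ has
$b$-component $t$ and all other components $\mathbf{0}$. If $f,f'$ are
flags for $\theta,\theta'$, then $\mathrm{Eq}(f,C_0)$ is a flag for
$\neg\theta$, and
\[
\top|_aL_a(\top^*[C_1],\,p_1^*[f],\,p_1^*[f'])
\]
is a flag for $\theta\vee\theta'$. With flags $f_i$ for the $\theta_i$,
the required term is
\[
\top|_aL_a(\kappa_0[C_1],\kappa_1[f_1],\dots,\kappa_r[f_r]).
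\]
No step duplicates an argument, so the construction takes polynomial time.
\end{proofof}

\begin{proofof}{Lemma~\ref{system}}
Fix a valuation of the free variables. It fixes the truth values of the
conditions and the components other than the unknowns. By
Lemma~\ref{sol}, the system has a unique solution. The same holds for the
system $\Sigma_J$ obtained by deleting the equations with index in a set
$J$ and prescribing the values of those unknowns.

Take a new variable $Z_i$ of type $(\top,\{a\})$ for each unknown $z_i$
of sort $a$. Define $t(i,J)=Z_i$ if $i\in J$, and otherwise
\[
t(i,J)=\mu Z_i.\,\sigma_i\bigl[z_k:=t(k,J\cup\{i\})\mbox{ for all }k\bigr].
\]
These terms are guarded, because the source of a conditional set is a
learning node. We claim that $t(i,J)$ is determinate and denotes the
value of $z_i$ in the solution of $\Sigma_J$, where $z_j$ has the value
of $Z_j$ for $j\in J$.

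We use downward induction on $|J|$. The claim is clear for $i\in J$. Let
$i\notin J$, and give $Z_i$ a non-empty view $v$. Let $h_v$ be the
corresponding solution of $\Sigma_{J\cup\{i\}}$. By induction, the body
of $t(i,J)$ is determinate and denotes the value of $\sigma_i$ at $h_v$.
So the equation for $\mu Z_i$ holds if and only if $h_v$ solves
$\Sigma_J$. Now $\Sigma_J$ has exactly one solution $h$. The view
$h(z_i)$ is non-empty, since $\sigma_i$ has an unconditional case, and
$h_v=h$ exactly when $v=h(z_i)$. This proves the claim, and
$t(i,\emptyset)$ is the required term.
\end{proofof}

For the main theorems we need some notation. Let $\rho$ be a valuation
for a program $\pi$. Define a map $h=h_\rho$ from the nodes of $\pi$ to
views by
\[
h(o_a)=\emptyset,\qquad h(X,a)=v_a(\rho(X)),\qquad h(\ell,b,i)=v_b(e'_i),
\]
with $e'_i$ as in~(\ref{learn}) for the occurrence $\ell$. By induction
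on $\beta$, we have $v_a(\val{\beta}_\rho)=h(\src(\beta,a))$.

Let $\ell$ be an occurrence of $L_B(\alpha_1,\dots,\alpha_r)$, let
$b\in B$, and let $j\leq r$. Write $\kappa(\ell,b,j)$ for the case with
formula $\pre(\alpha_j)$ whose $a$-component, for $a\neq b$, is
$(\ell,a,j)$ if $a\in B$ and $\src(\alpha_j,a)$ otherwise.
Then~(\ref{learn}) reads
\begin{equation}\label{nodeeq}
h(\ell,b,i)=\{h(\kappa(\ell,b,j))\mid
h(\src(\alpha_j,b))=h(\src(\alpha_i,b))\}.
\end{equation}

\begin{lemma}\label{anchor}
For each port $x$ of a guarded program there is a learning node $\hat x$
of the same sort such that $h_\rho(x)=h_\rho(\hat x)$ for every solution
$\rho$.
\end{lemma}
\begin{proof}
Let $x=(X,a)$, with $X$ bound in $\mu X.\alpha$. Every solution gives $x$
and $\src(\alpha,a)$ the same view. Since $a\in\gr(\alpha)$, this source
is a learning node or a port $(Y,a)$. In the first case we are done. In
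the second, guardedness implies that $Y\neq X$ and that the descent from
$\alpha$ to $Y$ in Definition~\ref{nodes} does not pass through $\mu Y$.
So $\mu Y$ lies strictly above $\mu X$, and we conclude by induction on
the number of binders above $\mu X$.
\end{proof}

\begin{proofof}{Theorem~\ref{count}}
List the occurrences of learning operators in $\pi$ as
$\ell_1,\dots,\ell_m$, with inner ones before those that contain them.
Order the learning nodes linearly, compatibly with this list. Let $U_k$
consist of the empty nodes, the ports, and the learning nodes of
$\ell_1,\dots,\ell_k$. The sources of the arguments of $\ell_k$ lie in
$U_{k-1}$. Choose distinct atoms $q_u$ not occurring in $\pi$, one for
each learning node $u$.

\smallskip
\emph{The graphs of a naming.} A \emph{naming} is a sort-preserving map
$\nu$ from ports to learning nodes. There are $\prod_ad_a^{\,w_a}$
namings. Call a port $x$ \emph{tied} at stage $k$ if $\nu(x)\in U_k$.
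From $\nu$ alone we define graphs $E_0,\dots,E_m$, where $E_k$ has the
node set $U_k$.
\begin{itemize}
\item Empty nodes have no cases. The learning nodes of $U_{k-1}$ keep
their cases from $E_{k-1}$.
\item If $\ell_k$ is $L_B(\alpha_1,\dots,\alpha_r)$, then $(\ell_k,b,i)$
has the cases $\kappa(\ell_k,b,j)$ for those $j$ such that
$\src(\alpha_j,b)$ and $\src(\alpha_i,b)$ are bisimilar in $E_{k-1}$.
\item A tied port $x$ has the same cases as $\nu(x)$.
\item An untied port $x$ has one case, with formula $q_{\nu(x)}$ and with
empty nodes as components.
\end{itemize}

\emph{The naming of a solution.} Let $\rho$ be a solution, finite or not,
and let $h=h_\rho$. For each port $x$, let $\nu(x)$ be the first learning
node of its sort with $h(\nu(x))=h(x)$. It exists by Lemma~\ref{anchor}.
For this naming we prove, by induction on $k$:
\begin{itemize}
\item[(i)] $h(u)=\{h(\kappa)\mid\kappa\in E_k(u)\}$ for every $u\in U_k$
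that is not an untied port;
\item[(ii)] nodes $u,u'\in U_k$ of the same sort are bisimilar in $E_k$
if and only if $h(u)=h(u')$.
\end{itemize}

Statement (i) is trivial for empty nodes. For earlier learning nodes it
is inherited from stage $k-1$. For the nodes of $\ell_k$ it follows
from~(\ref{nodeeq}) and (ii) at stage $k-1$. For a tied port $x$ it then
follows from $h(x)=h(\nu(x))$.

For (ii), first suppose that $x$ is an untied port and that $u\in U_k$,
of the same sort, has $h(u)=h(x)$. The view $h(x)$ is non-empty, so $u$
is not an empty node. The first learning node with this view lies outside
$U_k$, so $u$ is not a learning node. Hence $u$ is a port with
$\nu(u)=\nu(x)$. It is therefore untied and has the same case as $x$. For
two nodes with the same $h$-value, neither of which is an untied port,
the cases match by (i). So having the same sort and $h$-value is a
bisimulation on $E_k$.

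For the converse, let $Z$ consist of equality of views and of all pairs
$(h(u),h(u'))$ with $u,u'$ bisimilar in $E_k$. Consider such $u,u'$. If
one of them is an untied port, the other has a case with the same new
atom, so it is an untied port with the same name. Then $h(u)=h(u')$. If
neither is an untied port, (i) shows that each case of $h(u)$ is
$Z$-related to a case of $h(u')$, and conversely. So $Z$ is a
bisimulation, and bisimilar views are equal. This proves (ii).

At stage $m$ every port is tied. By (i) and Lemma~\ref{sol}, $h(u)$ is
the view of the node $u$ in the finite graph $E_m$. Hence $\rho$ is
determined by its naming, and $\val{\pi}_\rho$ is finite.

\smallskip
\emph{Sharpness.} Let $X$ have type $(\top,G)$. Put $t_a=\mathbf{0}$ for
$a\notin G$, and for $a\in G$ put
\[
t_a=\top|_aL_a\bigl(\top^*[X_a],\ p_1^*[C_1],\ \dots,\
p_{d_a-1}^*[C_{d_a-1}]\bigr).
\]
Each $C_i$ contains one occurrence of $L_a$, so $t_a$ contains $d_a$ of
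them. By~(\ref{gadget}), $t_a$ has the value $C_i$ if $X_a=C_i$ with
$1\leq i<d_a$, and the value $C_0$ otherwise. Thus $t_a=X_a$ exactly when
$X_a\in\{C_0,\dots,C_{d_a-1}\}$. So the program
$\mu X.\langle\top;(t_a)_a\rangle$ has $\prod_{a\in G}d_a$ meanings.
\end{proofof}

\begin{proofof}{Theorem~\ref{sets}}
\emph{Necessity.} The two finiteness conditions follow from
Theorem~\ref{count}. Define a graph $E$ on the nodes of $\pi$. Empty
nodes have no cases, the node $(\ell,b,i)$ has the single case
$\kappa(\ell,b,i)$, and a port $x$ has the same case as $\hat x$. This
graph depends only on $\pi$.

Let $\rho$ be a solution. Taking $j=i$ in~(\ref{nodeeq}) gives
$h_\rho(\kappa(\ell,b,i))\in h_\rho(\ell,b,i)$. Together with
Lemma~\ref{anchor}, this shows that relating the view of $u$ in $E$ to
$h_\rho(u)$, for all nodes $u$, is a refinement. Hence the action
$(\pre(\pi),(\src(\pi,a))_a)$, read in $E$, refines every meaning of $\pi$.

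\smallskip
\emph{Sufficiency.} The empty set is covered by Example~\ref{liar}. Let
$e_1,\dots,e_r$, with $r\geq1$, be distinct finite actions with a common
refinement. They have the same type $(\varphi,G)$. If $G=\emptyset$, then
$r=1$ and the program $?\varphi$ suffices. So let $G\neq\emptyset$, and
let $X$ have type $(\varphi,G)$.

Let $V$ be the finite set of views that occur, at any depth, in the
$e_i$. By Lemma~\ref{system}, each is denoted by a closed determinate
guarded term, which we write in the same way as the view. For $i\geq2$,
let $\theta_i$ be the condition $\bigwedge_{a\in G}X_a=v_a(e_i)$. Let
$\theta_1$ say that none of these holds. For each value of $X$, exactly
one $\theta_i$ is true. We shall construct a determinate term $\alpha(X)$
that denotes $e_i$ whenever $\theta_i$ is true.

Call $\mathbf{v}=(v_1,\dots,v_r)\in V^r$ \emph{good} if some view refines
all its entries. The entries of a good tuple have the same sort, and are
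all empty or all non-empty. In the first case let $z_{\mathbf{v}}$ be the
term $\mathbf{0}$. In the second let $z_{\mathbf{v}}$ be an unknown.

Let $\mathbf{v}$ be good and non-empty, of sort $a$. Choose a case of a
common refinement, and a case of each $v_i$ that matches it. This gives a
formula $\psi_{\mathbf{v}}$ and good tuples
$\mathbf{v}^b=(v^b_1,\dots,v^b_r)$, for $b\neq a$, such that
\begin{equation}\label{common}
(\psi_{\mathbf{v}},(v_i^b)_{b\neq a})\in v_i\qquad(1\leq i\leq r).
\end{equation}
Consider the finite system
\[
z_{\mathbf{v}}=\bigl\{(\psi_{\mathbf{v}},(z_{\mathbf{v}^b})_{b\neq a});\ \
\kappa\when\theta_i\quad(1\leq i\leq r,\ \kappa\in v_i)\bigr\}.
\]
Suppose that $\theta_i$ is true, and give each $z_{\mathbf{v}}$ the value
$v_i$. The conditional cases contribute exactly $v_i$, and the
unconditional case belongs to $v_i$ by~(\ref{common}). So this assignment
is the solution of the system.

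For $a\in G$, the tuple $(v_a(e_1),\dots,v_a(e_r))$ is good. Let $t_a$ be
the term that Lemma~\ref{system} gives for its unknown. Put
$t_a=\mathbf{0}$ for $a\notin G$, and
$\alpha=\langle\varphi;(t_a)_a\rangle$. Then $\alpha$ is determinate and
denotes $e_i$ whenever $\theta_i$ is true. Its sources for the agents in
$G$ are learning nodes, so $\mu X.\alpha$ is guarded.

The meanings of $\mu X.\alpha$ are the fixed points of the map denoted by
$\alpha$. This map takes its values among the $e_i$, and it fixes each
$e_i$, because $\theta_i$ is true at $X=e_i$. So the meanings are exactly
$e_1,\dots,e_r$.
\end{proofof}

\begin{proofof}{Theorem~\ref{complex}}
\emph{Upper bounds.} Bisimilarity in a finite graph can be computed in
polynomial time, by starting with all pairs of nodes of the same sort and
repeatedly deleting pairs that violate the definition. So, given a naming
$\nu$, we can build the graph $E_m$ from the proof of
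Theorem~\ref{count} in polynomial time. Its ports have non-empty views,
and define a valuation $\rho$.

To compute $h_\rho$, extend this graph by new copies of the learning
nodes, one occurrence at a time, according to~(\ref{nodeeq}). We can then
check whether $\rho$ is a solution and whether $\nu$ is its naming. Every
solution is found exactly once in this way, and there are at most $n^w$
namings. This proves~1.

Guessing one naming shows that having a meaning is in NP. Guessing two
shows that having two different meanings is in NP. Hence having exactly
one meaning is in DP.

\smallskip
\emph{Two encodings.} Let $\theta$ be a Boolean combination of statements
$x_s=i$, where $x_1,\dots,x_k$ range over $\{1,\dots,q\}$. Given terms
$t_1,\dots,t_k$, let $\theta(t_1,\dots,t_k)$ be the condition obtained by
replacing $x_s=i$ by $t_s=C_i$ and adding the conjunct
$\bigwedge_s\bigvee_{i=1}^q t_s=C_i$.

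For one agent $a$, take variables $X_1,\dots,X_k,Y$ of type
$(\top,\{a\})$, and put
\begin{align*}
\pi_{k+1}&=\mu Y.\{\top^*;\ p_1^*\when
   (Y=C_0\wedge\neg\theta(X_1,\dots,X_k))\},\\
\pi_s&=\mu X_s.\{\top^*;\ p_i^*\when X_s=C_i\ (1\leq i\leq q);\
   \top^*\when\pi_{s+1}=C_0\}.
\end{align*}
The last clause of $\pi_s$ does not affect its value. It serves to put
$\pi_{s+1}$ in the scope of $X_s$. The equation for $X_s$ holds exactly
when $X_s\in\{C_0,\dots,C_q\}$. The equation for $Y$ has the single
solution $C_0$ if $\theta(X_1,\dots,X_k)$ is true, and none otherwise.
So the solutions of $\pi_1$ correspond to the tuples $(x_1,\dots,x_k)$
satisfying $\theta$, and the meaning given by such a tuple has $a$-view
$C_{x_1}$. Here $w=k+1$.

For one $\mu$, take $A=\{a_1,\dots,a_k\}$ and $X$ of type $(\top,A)$.
Write $\theta'$ for $\theta(X_{a_1},\dots,X_{a_k})$, and put
\[
t_a=\{\top^*;\ p_1^*\when X_a=C_0;\
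p_i^*\when(\theta'\wedge X_a=C_i)\ (1\leq i\leq q)\}.
\]
If $\theta'$ is true, then $t_a=X_a$ for all $a$. If it is false, then
$t_a$ is $C_1$ when $X_a=C_0$ and is $C_0$ otherwise, so $t_a\neq X_a$.
Hence $\mu X.\langle\top;(t_a)_a\rangle$ has a meaning if and only if
$\theta$ is satisfiable. Both programs are guarded, and can be built in
time polynomial in $k$, $q$ and the length of $\theta$.

\smallskip
\emph{Lower bounds.} Taking $q=2$ encodes propositional satisfiability,
which proves~2.

For~3, we use the DP-complete problem of deciding, for propositional
formulas $F$ and $F'$, whether $F$ is satisfiable and $F'$ is
not~\cite{py}. Write $F$ and $F'$ in disjoint sets of the variables
$x_2,\dots,x_k$, and let $\theta$ be $F\wedge(x_1=1\vee F')$. Then
$\pi_1$ has the meaning with view $C_1$ if and only if $F$ is
satisfiable, and the meaning with view $C_2$ if and only if both formulas
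are. So it has exactly one meaning precisely on the positive instances.

For~4, take a simple undirected graph on the vertices $1,\dots,q$, and let
$\theta$ be
\[
\bigwedge_{s<s'}\ \bigvee_{i,j\ \mathrm{adjacent}}(x_s=i\wedge x_{s'}=j).
\]
Then $\pi_1$ has size polynomial in $k$ and $q$, has $w=k+1$, and has a
meaning if and only if the graph has a clique of size $k$. Under the
Exponential Time Hypothesis, the latter cannot be decided in time
$f(k)q^{o(k)}$~\cite{chkx}.
\end{proofof}

\begin{proofof}{Theorem~\ref{unfold}}
We use Conway's theorem~\cite{con}. Given positive fractions
$f_1/g_1,\dots,f_r/g_r$ in lowest terms and an integer $N_0\geq1$,
start from $N_0$ and repeatedly replace the current number $N$ by
$Nf_i/g_i$, where $i$ is least such that $g_i$ divides $N$. The process
halts when there is no such $i$. Whether it halts is undecidable.

We may assume that $f_i>g_i$ for all $i$. Indeed, multiplying the
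numerators by a large power of a prime that divides no denominator
changes none of the divisibility tests. Let $K=g_1\cdots g_r$.

\smallskip
\emph{Configurations.} Let $A=\{a,b,c\}$. For an $a$-view $v$, let $Wv$ be
the $b$-view $\{\top^*,(p_1,v)\}$. For a $b$-view $v$, let $Uv$ be the
$a$-view $\{\top^*,(p_1,v)\}$. In both, the $c$-components are empty. The
maps $U$ and $W$ are injective, and $C_0$ is not in the image of $U$. So
the $a$-views $\overline{x}=(UW)^xC_0$, for $x\geq0$, are distinct.

A \emph{state} is either $\mathit{halt}$ or a triple
$(j,\tau,\varepsilon)$, with $1\leq j\leq r$,
$\tau\in\mathbb{Z}/K\mathbb{Z}$ and $\varepsilon\in\{0,1\}$. Number the
states by positive integers, and code the state $s$ by the $c$-view
$C_s$. The \emph{configuration} $(x,y,s)$ is the action with precondition
$\top$ and views $(\overline{x},W\overline{y},C_s)$.

\smallskip
\emph{The term.} Let $X$ have type $(\top,A)$. The three views of
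$\alpha(X)$ are given by the following rules.
\begin{itemize}
\item[R1.] If $X_c$ codes no state, they are
$\bigl(\overline{N_0},\ W\overline{N_0},\ C_{(1,N_0,0)}\bigr)$.
\item[R2.] If $X_c=C_{(j,\tau,\varepsilon)}$ and $X_b\neq WX_a$, they are
\[
\bigl((UW)^{f_j-g_j}X_a,\ \ (WU)^{f_j}X_b,\ \
C_{(j,\tau+f_j,1-\varepsilon)}\bigr).
\]
\item[R3.] If $X_c=C_{(j,\tau,\varepsilon)}$, $X_b=WX_a$, and some $g_i$
divides $\tau$, then for the least such $i$ they are
\[
\bigl((UW)^{f_i-g_i}X_a,\ \ W\overline{f_i},\ \
C_{(i,f_i,1-\varepsilon)}\bigr).
\]
\item[R4.] Otherwise they are
$(\overline{0},W\overline{0},C_{\mathit{halt}})$.
\end{itemize}
Listing the states turns these rules into finitely many mutually
exclusive and exhaustive conditions. Every view they prescribe has the
form $\{\top^*\}$ or $\{\top^*,\kappa\}$ for a case term $\kappa$; here we
use $f_i>g_i$. So each view of $\alpha(X)$ is a conditional set with
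unconditional case $\top^*$. By Lemma~\ref{cond}, we obtain a term
$\alpha(X)$ without $\mu$ such that $\mu X.\alpha$ is guarded.

Rules R1--R3 change the $c$-view. Rule R4 gives the configuration
$e=(0,0,\mathit{halt})$, to which R4 applies again. Hence $e$ is the only
meaning of $\mu X.\alpha$.

\smallskip
\emph{The simulation.} Say that a configuration \emph{represents} $N$ if
it has the form $(N,N,(j,N\bmod K,\varepsilon))$. The $c$-view of
$e_0=L_A?\top$ has only one case, so it codes no state, and $e_1$
represents $N_0$.

Suppose that $e_n$ represents $N\geq1$. Each $g_i$ divides $K$, so it
divides $N\bmod K$ exactly when it divides $N$. If no $g_i$ divides $N$,
then $e_{n+1}=e$. Otherwise let $i$ be least such that $g_i$ divides $N$.
After one use of R3 and $m-1$ uses of R2, we have
\[
x=N+m(f_i-g_i),\qquad y=mf_i,\qquad \tau=y\bmod K.
\]
The difference $x-y=N-mg_i$ first vanishes at $m=N/g_i$. So R2 applies
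until then, and the configuration reached represents $Nf_i/g_i$.

If Conway's process halts, the unfolding is therefore eventually equal to
$e$. If it does not halt, R4 is never used, and $\varepsilon$ alternates
forever. The set of preconditions of the $c$-successors then changes at
every step, so no two consecutive members of the unfolding are
$1$-bisimilar. Thus the unfolding converges if and only if the process
halts.
\end{proofof}

\end{document}
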